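\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\C}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lst}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}

\title{Efficiently Compressible Strings Can Be Hard to Learn\\ if One-Way Functions Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden string $S$ of length $n$ over $\sigma$ letters is to be recovered by asking an oracle which strings occur in it. Skiena and Sundaram proved that the worst case takes $\Theta(\sigma n)$ such substring queries. Fici, Prezza and Venturini proved that $O(\tau)$ queries suffice for a binary string that a given compressor shrinks to $\tau$ bits, but their algorithm takes exponential time.
We show that, if one-way functions exist, polynomial-time algorithms can in general save only a constant factor over the worst case. We construct a compressor for which both compression and decompression take polynomial time. Under this assumption, for every $\varepsilon>0$ it shrinks to $n^\varepsilon$ bits an efficiently samplable family of strings on which every randomized polynomial-time algorithm needs $\Omega(\sigma n)$ queries, for $2\le\sigma\le n$, and $(1/3-\varepsilon)n$ queries for $\sigma=2$.
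We then turn to the role of the assumption, for binary strings. Such a samplable family exists only if one-way functions do. Moreover, $O(\tau)$ queries can be achieved in randomized polynomial time, for all polynomial-time compressors and all strings, exactly when strings of low time-bounded Kolmogorov complexity can be efficiently told from random ones. If the compressor is a black box, no assumption is needed: an algorithm must make $\Omega(2^\tau)$ calls to it or ask $n-\tau-O(1)$ queries.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the string reconstruction problem of Skiena and Sundaram~\cite{SS95}, an algorithm must identify a string $S$ of length $n$ over $\sigma$ letters. It submits strings to an oracle, one after the other, and learns for each of them whether it occurs in $S$. Extending a known substring letter by letter takes $O(\sigma n)$ queries, and $\sigma n/4-O(n)$ queries are needed in the worst case~\cite{SS95}.

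Structured strings can be much cheaper. Afshar et al.~\cite{AAGM20} reconstruct a periodic string of period $p$ with $O(\sigma p+\log n)$ queries. Fici, Prezza and Venturini~\cite{FPV21} use $O(\sigma g\log n)$ queries for a string generated by a grammar of size $g$, with a time-efficient algorithm. They also prove a general result: for every compressor $\C$, a binary string $S$ can be reconstructed with $O(|\C(S)|)$ queries. Conversely, the answers received by a deterministic reconstruction algorithm form an encoding of $S$. They conclude that reconstruction and compression are equivalent problems. Kosoy~\cite{Kosoy26} recently obtained a similar picture for sequence prediction, namely a general criterion that ignores running time, and efficient algorithms for specific measures.

\subsection{A computational view of the equivalence}

The two directions of the equivalence have very different costs. An efficient deterministic reconstruction algorithm gives an efficient compressor, whereas the universal algorithm of~\cite{FPV21} takes exponential time however fast $\C$ is. We ask how much of its saving can be kept in polynomial time.

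Section~\ref{sec:box} gives a short unconditional answer for algorithms that use the compressor as a black box. Our main result, in Section~\ref{sec:main}, covers algorithms that know the compressor and are tailored to it. We construct one compressor $\C^*$, with polynomial-time compression and decompression, such that the following holds if one-way functions exist: \emph{polynomial-time algorithms need $\Omega(\sigma n)$ queries even on strings that $\C^*$ shrinks to $n^\varepsilon$ bits}. Up to a constant factor, they can do no better than ignore the compressor.

It is not enough to let $S$ be the output of a pseudorandom generator, because no efficient compressor could then find the seed. The seed must be easy to read from $S$, yet out of reach of an algorithm that can search all of $S$ for any pattern. We achieve this by writing shares of the seed between copies of pseudorandom blocks. A share affects the answer to a query only if that query spells out its entire block.

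In Section~\ref{sec:converse} we show, for binary strings, that one-way functions are also necessary for a lower bound on samplable strings. For worst-case strings we identify the exact condition under which the bound $O(|\C(S)|)$ is achievable in randomized polynomial time for all efficient compressors. In particular, if it is achievable for $\C^*$, then it is achievable for all of them.

The closest earlier lower bounds are those of Decatur, Goldreich and Ron~\cite{DGR99} and Servedio~\cite{Servedio00}. Under cryptographic assumptions, they construct concept classes for which efficient learners need many more examples than unbounded ones, and \cite{DGR99} treats membership queries as well. The idea of storing a key in a rarely seen part of the target comes from that line of work. There, each observation reveals one value of the target, whereas a substring query depends on all positions at once. Our converse results adapt methods that derive prediction from inversion~\cite{IL90,HN23} and from algorithms for time-bounded Kolmogorov complexity~\cite{Hirahara18,HN25}. See~\cite{GNO26} for a survey.

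\subsection{Preliminary definitions}

The alphabet is $\Sigma=\{0,\dots,\sigma-1\}$ and logarithms are in base $2$. Algorithms know $n$ and $\sigma$, so we assume that their queries and their output have length at most $n$. Bounds on time and on the number of queries are enforced by stopping the algorithm. PPT stands for probabilistic polynomial time, and a quantity is \emph{negligible} if it is $n^{-\omega(1)}$. A family of distributions $(D_n)$ is \emph{samplable} if a PPT algorithm draws from $D_n$ on input $1^n$.

As in~\cite{FPV21}, a \emph{compressor} is a computable injective map $\C$ from strings to nonempty binary strings, with computable inverse. We call it \emph{feasible} if $\C(S)$ can be computed from $S$, and $S$ from $\C(S)$, in time polynomial in the bit length of $S$.

The universal algorithm of~\cite{FPV21} rests on the following fact~\cite[Lem.~12]{SS95}: for every set $M$ of at least two binary strings of equal length, some string occurs in at least $1/5$ and at most $4/5$ of the members of $M$. Such a string can be found by trying all substrings of the members. Hence, given $M$ explicitly, we can find $S$ or learn that $S\notin M$ in polynomial time with $O(1+\log|M|)$ queries. We call this the \emph{halving procedure}.

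We fix a universal Turing machine $U$ that simulates every machine with at most quadratic overhead. Its programs are nonempty binary strings, and its outputs are strings of nonnegative integers. The time-bounded Kolmogorov complexity $K^t(Y)$ is the length of a shortest program on which $U$ prints $Y$ within $t$ steps.

A \emph{one-way function} is a polynomial-time function that no PPT algorithm inverts with non-negligible probability on the image of a random input. We use two known results.
\begin{itemize}
\item If one-way functions exist, then so does a pseudorandom generator that stretches its seed by one bit~\cite{HILL99}. Iterating it gives, for every sufficiently small rational $\gamma>0$, a generator $G$ that stretches $\lceil n^\gamma\rceil$ bits to $n^2$ bits in $O(n^3)$ steps. No PPT algorithm distinguishes its output from uniform bits with non-negligible advantage.
\item If one-way functions do not exist, then for every samplable family of pairs $(X,W)$ and every polynomial $h$ there is a PPT algorithm $I$ such that, for infinitely many $n$, the pairs $(X,W)$ and $(I(1^n,W),W)$ have statistical distance at most $1/h(n)$~\cite{IL89}.
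\end{itemize}

\section{Reconstruction with a black-box compressor}\label{sec:box}

In this section the algorithm has unlimited time, but it accesses the compressor only through calls to $\C$ and $\C^{-1}$. The latter reports an error on strings that are not codewords. Fewer than $2^{\tau+2}$ calls list all strings of compressed size at most $\tau+1$, after which the halving procedure needs $O(\tau)$ queries. Reducing the number of calls by a constant factor can raise the number of queries to almost $n$.

\begin{theorem}\label{thm:box}
Let $1\le\tau<n$, and let $A$ be a randomized algorithm that makes at most $Q$ calls and $q$ substring queries. There are a compressor $\C$ and a string $S\in\{0,1\}^n$ with $|\C(S)|=\tau+1$ such that $A$ outputs $S$ with probability at most
\[
Q\,2^{-\tau}+(Q+1)\,2^{q-n+1}.
\]
In particular, success probability $2/3$ requires $Q>2^\tau/3$ or $q>n-\tau-3$.
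\end{theorem}
\begin{proof}
For an injective $f:\{0,1\}^\tau\to\{0,1\}^n$, let $\C_f$ map $f(x)$ to $0x$ and every other string $X$ to $1X$. Choose uniformly an injective $g$, a string $S\in\{0,1\}^n$ outside its range, and an independent $x\in\{0,1\}^\tau$. Let $f$ agree with $g$ except that $f(x)=S$. Consider the run of $A$ with target $S$ and compressor $\C_g$. The run with $\C_f$ is identical, and fails, unless one of the following happens.

The first possibility is that $A$ compresses $g(x)$, or decompresses $0x$ or $1g(x)$. The run is independent of $x$ and each call concerns at most one value of $x$, so this has probability at most $Q2^{-\tau}$.

The second is that $A$ compresses $S$, decompresses $1S$, or outputs $S$. Fix $g$ and the coins. There are at most $2^q$ sequences of answers to the substring queries, and each leads to at most $Q+1$ such candidates for $S$. As $S$ is uniform among at least $2^{n-1}$ strings, this has probability at most $(Q+1)2^{q-n+1}$.

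The bound therefore holds on average over $(\C_f,S)$, and so for some choice of them. For the last claim, note that $Q\le2^\tau/3$ implies $Q+1\le2^\tau$.
\end{proof}

This compressor is a random table of exponential size, so the theorem says nothing about an algorithm designed for a particular feasible compressor. We now turn to that case.

\section{A feasible compressor with no feasible reconstruction}\label{sec:main}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
There is a feasible compressor $\C^*$ with the following property. Suppose that one-way functions exist. Let $0<\varepsilon\le1/12$, let $\sigma=\sigma(n)$ be computable in time polynomial in $n$ with $2\le\sigma\le n$, and put
\[
q=\begin{cases}(1/3-\varepsilon)\,n&\text{if }\sigma<8000,\\ 10^{-5}\,\sigma n&\text{otherwise.}\end{cases}
\]
Then there is a samplable family $(D_n)$ of distributions on $\Sigma^n$ such that:
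\begin{enumerate}
\item for all large $n$, every $S$ in the support of $D_n$ has $|\C^*(S)|\le n^\varepsilon$;
\item every PPT algorithm that asks at most $q$ substring queries reconstructs $S\sim D_n$ with negligible probability.
\end{enumerate}
\end{theorem}

Note that $q\ge10^{-5}\sigma n$ in both cases. We may assume that $\varepsilon$ is rational. We first describe the encoding and the compressor, then the strings to be encoded, and finally the reduction.

\paragraph*{Hiding bits between copies of a block}
For a nonempty string $P$ and a binary string $u=u_1\cdots u_m$, let
\[
[P,u]=P\;0u_1\;P\;0u_2\;P\cdots0u_m\;P\;1 .
\]
Given \emph{blocks} $P_1,\dots,P_b$ of a common length $\ell$, possibly empty binary strings $x_1,\dots,x_b$ called \emph{payloads}, and an integer $p\ge0$, we form the string
\begin{equation}\label{eq:enc}
S=[P_1,01x_1]\;[P_2,01x_2]\cdots[P_b,01x_b]\;0^p .
\end{equation}
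Its length is $b(3\ell+5)+(\ell+2)\sum_i|x_i|+p$. The two bits $01$ in front of each payload ensure that both ways of joining two copies of $P_i$ are always present.

\begin{lemma}\label{lem:hide}
If $P_i$ does not occur in $w$, then whether $w$ occurs in~\eqref{eq:enc} does not depend on $x_i$, nor even on its length.
\end{lemma}
\begin{proof}
Write $P=P_i$. It suffices to compare the empty payload with a payload $a_1\cdots a_m$. The two strings have the form
\[
XPZ\qquad\text{and}\qquad XP\,0a_1\,P\cdots0a_m\,PZ,
\]
where $XP$ ends with $P00P01P$. An occurrence of $w$ covers no whole copy of $P$. In the first string it therefore lies within $XP$ or $PZ$. In the second it lies within $XP$, $PZ$, or some $P0a_jP$. Each of these strings occurs in both.
\end{proof}

We say that a run of an algorithm \emph{names} the index $i$ when $P_i$ first occurs in one of its queries or in its output. By Lemma~\ref{lem:hide}, the oracle can answer every query by looking only at the payloads of the indices named so far.

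\paragraph*{The compressor}
Given $S$ of length $n$, the compressor $\C^*$ tries all pairs $\ell,b\le n$. For each pair there is at most one way to read $S$ in the form~\eqref{eq:enc}, because the letter after each copy of a block tells whether another copy follows. A reading is \emph{valid} if the following conditions hold.
\begin{itemize}
\item There are $k\ge1$ nonempty payloads, and they have a common length $\lambda$.
\item On the bitwise XOR of these payloads, $U$ prints within $n^{c_*}$ steps a string that begins with $P_1\cdots P_b$.
\end{itemize}
Here $c_*\ge1$ is an absolute constant, fixed below.

A valid reading gives a codeword. It consists of a $0$, then $\ell,b,p,k,\lambda$ and the indices of the nonempty payloads in self-delimiting form, and then these payloads. There is also a default codeword, consisting of a $1$, the bit width of the largest letter in unary, and $S$ written with that width. We let $\C^*(S)$ be the first shortest of these codewords. Each codeword determines $S$, which is recovered with at most one run of $U$. Hence $\C^*$ is a feasible compressor, and a valid reading implies
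\begin{equation}\label{eq:size}
|\C^*(S)|\le k\lambda+O(k\log n).
\end{equation}

\paragraph*{Hard families over small alphabets}
From here to the end of the proof of Theorem~\ref{thm:main}, $n$ is large and $\ell=\lceil\log^3n\rceil$. We cut a string $Y$ into $b=\lfloor|Y|/\ell\rfloor$ blocks and a tail of fewer than $\ell$ letters. The \emph{encoding} of $Y$, for given payloads and $p$, is the string~\eqref{eq:enc} built on these blocks.

\begin{lemma}\label{lem:family}
Let $\varepsilon,\sigma,q$ be as in Theorem~\ref{thm:main}. There is a constant $\alpha>0$ such that, for all large $n$, there is a set $\Y$ of strings over $\Sigma$, of a common length between $n/8$ and $(1/3-\varepsilon/2)n$, with these properties.
\begin{enumerate}
\item A sampler that uses at most $n^2$ random bits outputs a member of $\Y$, each with probability at most $2/|\Y|$. Its running time is polynomial in $n$, with an absolute exponent.
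\item Fix any payloads, any $p$, and any deterministic algorithm with at most $q$ queries. On the encodings of the members of $\Y$, the algorithm receives at most $2^{-\alpha n}|\Y|$ different sequences of answers.
\end{enumerate}
\end{lemma}

For $\sigma<8000$ the lemma is immediate. Let $\Y$ consist of all binary strings of length $\lfloor(1/3-\varepsilon/2)n\rfloor$. There are at most $2^q\le2^{1-\varepsilon n/2}|\Y|$ sequences of answers.

\paragraph*{Hard families over large alphabets}
When $\sigma$ is large, $2^q$ exceeds the number of all strings of length $n$, so we must show that most answers carry little information. We use a variant of de Bruijn sequences, which also underlie the lower bound of~\cite{SS95}. The variant lets us match every length $n$ up to a constant factor.

\begin{proof}[Proof of Lemma~\ref{lem:family} for $\sigma\ge8000$]
Let $\rho=\lfloor\sigma/8\rfloor$, so that $\rho\ge1000$ and $\sigma\le9\rho$. List the numbers $rs\rho^{r-1}$, for $r\ge2$ and $1\le s\le\rho$, in lexicographic order of $(r,s)$. The list starts at $2\rho\le n/4$, is unbounded, and grows by a factor of at most $2$ at each step. So we can choose $r,s$ with
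\[
n/8<N:=rs\rho^{r-1}\le n/4 .
\]
Note that $r\le\log n\le\ell$. Choose $\rho$ \emph{plain letters} and $s$ \emph{markers}, all distinct and different from $0$ and $1$. A word of length $r$ over these letters is \emph{admissible} if it contains exactly one marker. There are $N$ admissible words.

Consider the digraph whose vertices are the words of length $r-1$ with at most one marker. Each admissible word is an edge from its prefix to its suffix. A vertex with a marker has indegree and outdegree $\rho$, and a marker-free vertex has indegree and outdegree $s$. Thus $N_0=N/r$ edges enter marker-free vertices, and $N_1=N-N_0$ edges enter the others. We have $N_1\ge N_0$ and $N_1\ge n/16$.

The digraph is strongly connected. Indeed, appending plain letters leads from any vertex to a marker-free one. Appending a marker and $r-1$ plain letters then leads to any marker-free vertex. Finally, a vertex $uav$ with marker $a$ is reached from a marker-free vertex ending in $u$ by appending $av$.

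\emph{The family.} Fix a root, a spanning tree directed towards it, and one edge leaving the root. At each vertex, order the outgoing edges so that the tree edge, or the fixed edge at the root, comes last. The walk that starts at the root and always takes the first unused edge is an Eulerian circuit, and different orders give different circuits~\cite{AEB51}. Let $\Y$ be the set of strings, of length $N+r-1$, spelled by these circuits. Since $(d-1)!\ge(d/2e)^d$ for all $d\ge1$,
\begin{equation}\label{eq:many}
|\Y|\ge\Bigl(\frac{s}{2e}\Bigr)^{N_0}\Bigl(\frac{\rho}{2e}\Bigr)^{N_1}.
\end{equation}
Drawing the orders takes at most $N$ choices, each from a range of size at most $n$. We make each choice by reducing a random number of $3\lceil\log n\rceil$ bits modulo the size of the range. Every outcome then has probability at most $(1+n^{-2})^N/|\Y|\le2/|\Y|$, which proves the first property.

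The substrings of length $r$ of any $Y\in\Y$ are the admissible words, each occurring exactly once. It follows that a word longer than $r$ occurs in $Y$ if and only if all its substrings of length $r+1$ do. A word of length at most $r$ occurs in $Y$ if and only if it occurs in an admissible word.

\emph{The advice.} To count the sequences of answers, we simulate the oracle with the help of the following information about $Y$:
\begin{itemize}
\item for each edge entering a marker-free vertex, the letter that follows it in $Y$, if any;
\item the first $r$ and the last $r$ letters of each block;
\item the set of \emph{lost} words, that is, the admissible words whose occurrence in $Y$ is not inside a block.
\end{itemize}
The first item has at most $(s+1)^{N_0}\le(2s)^{N_0}$ values. The other two list $O(br+\ell)$ admissible words, so they take $O((br+\ell)\log n)=o(n)$ bits.

Suppose that $v$ is known to occur in $Y$. Then $v$ is a prefix of $P_i$ if and only if $|v|\le\ell$ and the two strings agree on their first $\min(|v|,r)$ letters. Suffixes are symmetric, and $v=P_i$ means that $v$ is a prefix of length $\ell$. If $|v|\ge r$, then $v$ occurs inside a block if and only if it contains no lost word, because consecutive windows of length $r\ge2$ overlap. If $|v|<r$, then $v$ occurs inside a block if and only if it occurs in an admissible word that is not lost. So the advice decides all these questions.

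\emph{The simulation.} Split a query $w$ into \emph{pieces}, its maximal substrings free of $0$ and $1$. If a piece does not occur in $Y$, the answer is no. If all pieces occur in $Y$, the advice determines the answer. Indeed, if $w$ has no $0$ or $1$, the question is whether it occurs inside a block. Otherwise we try all alignments of $w$ with the encoding, whose letters $0$ and $1$ do not depend on $Y$. Each alignment that is compatible with these letters asks only whether certain pieces are prefixes of, suffixes of, or equal to certain blocks.

It remains to test whether the pieces occur in $Y$. We scan their substrings of length $r+1$ and stop at the first one that is absent from $Y$. If the middle $r-1$ letters of such a substring do not form a vertex, it is absent. If they form a marker-free vertex, the advice decides. Otherwise we \emph{probe} the substring, that is, we ask whether it occurs in $Y$, unless we have asked before.

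Each query causes at most one negative probe. The whole run causes at most $N_1$ positive probes, one for each edge entering a vertex with a marker. For fixed advice, the possible sequences of probe outcomes form a prefix-free set, and each of them determines the sequence of answers. Padding each of them to exactly $q$ negative and $N_1$ positive outcomes is injective (we round $q$ down to an integer). Hence their number is at most
\[
\binom{q+N_1}{N_1}\le\bigl(e(q/N_1+1)\bigr)^{N_1}.
\]
We have $q/N_1\le16\cdot10^{-5}\sigma\le0.00144\rho$ and $1\le0.001\rho$. By~\eqref{eq:many} and $N_0\le N_1$, the number of sequences of answers divided by $|\Y|$ is at most
\[
2^{o(n)}(4e)^{N_0}\,(2e^2\cdot0.00244)^{N_1}\le2^{o(n)}(8e^3\cdot0.00244)^{N_1}\le2^{o(n)-N_1}.
\]
As $N_1\ge n/16$, the second property follows.
\end{proof}

\paragraph*{The lower bound}
We now generate $Y$ pseudorandomly and hide the generating program in the payloads.

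\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the generator $G$ for a sufficiently small $\gamma<\varepsilon$. Put $k=\lceil\log^4n\rceil$ and $\beta=1/\log^2n$.

To sample from $D_n$, choose a uniform seed, and obtain $Y$ by running the sampler of Lemma~\ref{lem:family} on the output of $G$. Let $x$ be the program that performs this computation. It consists of fixed code, the numbers $n$ and $\sigma$, and the seed, so its length $\lambda=n^\gamma+O(\log n)$ depends only on $n$. The exponents in the running times of $G$, of the sampler and of the simulation by $U$ are absolute. We can therefore fix $c_*$ once and for all so that $U$ runs $x$ within $n^{c_*}$ steps for large $n$.

Next choose a uniform set $J$ of $k$ indices from $\{1,\dots,b\}$. Choose payloads $x_j\in\{0,1\}^\lambda$, for $j\in J$, uniformly subject to having XOR equal to $x$. Leave the other payloads empty. Output the encoding $S$ of $Y$, with $p$ chosen so that $|S|=n$. This is possible because $b(3\ell+5)+k\lambda(\ell+2)\le(1-3\varepsilon/2)n+o(n)$. By~\eqref{eq:size}, $|\C^*(S)|\le n^\varepsilon$ for large $n$.

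Let $A$ be a PPT algorithm with at most $q$ queries, and let $H$ be the event that its run names every index of $J$. A correct output names all indices, so it suffices to show that $\Pr[H]$ is negligible. We change the experiment twice.

First, we make the $k$ nonempty payloads independent and uniform. This leaves $\Pr[H]$ unchanged. To see why, fix the seed, $J$ and the coins of $A$. By Lemma~\ref{lem:hide} we can decide $H$ by following the run and looking at a payload only once its index is named. We stop as soon as all of $J$ is named, before answering the current query. In this way we look at no more than $k-1$ nonempty payloads. Any given values of $i\le k-1$ given payloads have probability $2^{-\lambda i}$ in both experiments, so what we see has the same distribution in both.

The modified experiment runs in polynomial time and uses the seed only through the output of $G$. As the second change, we replace that output by uniform bits. This alters $\Pr[H]$ by a negligible amount. We bound $\Pr[H]$ in the resulting experiment by considering two cases.

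\emph{At most $\beta b$ indices remain unnamed.} Fix the payloads and the coins, which are independent of $Y$. The sequence of answers determines the queries and the output, whose total length is at most $(q+1)n\le n^3$. In the present case, $Y$ is determined by this sequence, the set of unnamed indices, a position in the queries or output for each named block, and the letters of the unnamed blocks and of the tail. Apart from the sequence of answers, this description takes
\[
O\bigl(b\log n+(\beta n+\ell)\log n\bigr)=o(n)
\]
bits. By Lemma~\ref{lem:family}, this case has probability at most $2\cdot2^{-\alpha n+o(n)}$.

\emph{More than $\beta b$ indices remain unnamed, and $H$ holds.} Fix $Y$ and the coins. Inspect the payloads in the order in which their indices are named, breaking ties by index, and inspect the rest after the run. By Lemma~\ref{lem:hide}, the next index to be inspected depends only on the payloads inspected before. The distribution of $(x_1,\dots,x_b)$ is invariant under permutations, so the ranks of the $k$ nonempty payloads in this order form a uniform $k$-subset of $\{1,\dots,b\}$. In the present case all these ranks are below $(1-\beta)b$. This has probability at most $(1-\beta)^k\le e^{-\log^2n}$.

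Both bounds are negligible.
\end{proof}

\paragraph*{Running example}
Let the blocks be $\mathtt{abc}$, $\mathtt{bca}$ and $\mathtt{cab}$. Pretend that $x=11$ is a program that prints them, and share it as $x_1=10$ and $x_3=01$. With $p=0$, the string $S$ is the concatenation of the lines
\[
\begin{array}{l}
\mathtt{abc\;00\;abc\;01\;abc\;0\underline{1}\;abc\;0\underline{0}\;abc\;1}\\
\mathtt{bca\;00\;bca\;01\;bca\;1}\\
\mathtt{cab\;00\;cab\;01\;cab\;0\underline{0}\;cab\;0\underline{1}\;cab\;1}
\end{array}
\]
The compressor reads the underlined bits, computes $10\oplus01=11$, and checks that this program prints the blocks. The query $\mathtt{bc01ab}$ overlaps a payload bit, but its answer would be yes for any payloads. The query $\mathtt{1abc01}$ does reveal something about $x_1$, and it contains the whole first block. An algorithm learns nothing about $x$ from the payloads until it has named both the first and the third index.

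\section{The role of the assumption}\label{sec:converse}

In this section all hidden strings are binary. We prove two converses of Theorem~\ref{thm:main}, one for samplable strings and one for worst-case strings. Both algorithms repeatedly compute a list of likely substrings and then look for a substring outside the list. That step is a version of the centroid search used in~\cite{FPV21}.

\begin{lemma}\label{lem:search}
Let $W$ be a known substring of $S$, and let $\Lst$ be a list of binary strings of length at most $n$. In polynomial time and with $O(\log(|\Lst|+n))$ queries, we can find a substring $W'$ of $S$ that contains $W$ and satisfies $W'\notin\Lst$ or $W'=S$.
\end{lemma}
\begin{proof}
Form the binary trie whose nodes are the root $W$ and the strings $V0$ and $V1$, for all $V$ that begin with $W$ and are prefixes of members of $\Lst$. We maintain a connected part of the trie whose root occurs in $S$, and such that no child of its nodes lying outside the part occurs in $S$.

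While the part has $M\ge2$ nodes, descend from its root along larger subtrees to the first subtree with at most $2M/3$ nodes. This subtree has at least $2M/9$ nodes. Query its root, keep only this subtree if the answer is yes, and delete it otherwise. After $O(\log(|\Lst|+n))$ queries we are left with a node $V$ that occurs in $S$ while none of its children does.

If $V\notin\Lst$, return it. Otherwise neither $V0$ nor $V1$ occurs, so $V$ occurs only as a suffix of $S$. Repeat the search from $V$, extending to the left, and return the result $W'$. If $W'\in\Lst$, then $W'$ extends in neither direction, and so $W'=S$.
\end{proof}

\paragraph*{Samplable strings}
The next theorem shows that, for $\sigma=2$, a family $(D_n)$ as in Theorem~\ref{thm:main} exists if and only if one-way functions exist.

\begin{theorem}\label{thm:average}
Suppose that one-way functions do not exist. For every compressor $\C$ and every samplable family $(D_n)$ on $\{0,1\}^n$, there is a PPT algorithm that, for infinitely many $n$, reconstructs $S\sim D_n$ using $O(|\C(S)|+\log n)$ queries with probability $1-O(1/n)$.
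\end{theorem}
\begin{proof}
Let $R$ be the least power of two with $R\ge(n+1)^2$, and map $\{1,\dots,R\}$ onto the intervals of positions, including the empty one. Draw $X\sim D_n$ and a uniform index, and let $W$ be the corresponding substring of $X$. Take the algorithm $I$ of the preliminaries for this pair and a polynomial $h(n)\ge2R^2n^2$. Consider a length $n$ on which $I$ succeeds.

Call $W$ \emph{bad} if $I(1^n,W)$ is at distance more than $1/(2Rn)$ from the distribution of $X$ given $W$. By Markov's inequality, $W$ is bad with probability at most $1/(Rn)$. Every substring of $X$ is chosen with probability at least $1/R$, so $S\sim D_n$ has a bad substring with probability at most $1/n$. Assume that it has none.

Let $\nu(V)$ be the probability that $V$ occurs in $X$. If $V$ contains $W$, then
\[
\Pr[V\text{ occurs in }X\mid W]\ge\frac{\nu(V)}{R\,\nu(W)}.
\]
The algorithm starts with $W$ empty. In each round it draws $2Rn^2$ samples from $I(1^n,W)$. It lets $\Lst$ consist of $W$ and all substrings of the samples of length at most $n$, and replaces $W$ by the string $W'$ of Lemma~\ref{lem:search}. It stops when $|W|=n$, which takes at most $n$ rounds.

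A substring $V$ of $S$ that contains $W$ and has $\nu(V)\ge\nu(W)/n$ is missing from $\Lst$ with probability at most $(1-1/(2Rn))^{2Rn^2}\le e^{-n}$. So, except with probability $nRe^{-n}$, every round but the last divides $\nu(W)$ by more than $n$. Since $\nu(W)\ge D_n(S)$ throughout, there are at most $1+\log(1/D_n(S))/\log n$ rounds, each with $O(\log n)$ queries.

Finally, $\C$ is injective, so
\[
\Pr\bigl[D_n(S)<4^{-|\C(S)|}/n\bigr]\le\sum_{j\ge1}2^j4^{-j}/n=1/n .
\]
Outside this event, $\log(1/D_n(S))\le2|\C(S)|+\log n$.
\end{proof}

\paragraph*{Worst-case strings}
Say that $\C$ \emph{admits feasible reconstruction} if some PPT algorithm, for every binary string $S$, reconstructs $S$ using $O(|\C(S)|)$ queries with probability at least $2/3$. This is the guarantee of~\cite{FPV21} in randomized polynomial time.

A \emph{compressibility test} is a PPT algorithm $T$ for which there is a constant $0<\delta<1$ such that, for all $t$ and all $m\ge1/\delta$:
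\begin{itemize}
\item $T(Y,1^t)$ accepts with probability at least $2/3$ for every $Y\in\{0,1\}^m$ with $K^t(Y)\le\delta m$;
\item $T(Y,1^t)$ accepts with probability at most $1/3$ when $Y$ is uniform in $\{0,1\}^m$.
\end{itemize}

\begin{theorem}\label{thm:worst}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every feasible compressor admits feasible reconstruction.
\item[(b)] $\C^*$ admits feasible reconstruction.
\item[(c)] A compressibility test exists.
\end{enumerate}
\end{theorem}

The step from (b) to (c) uses Lemma~\ref{lem:hide} with a single block. The step from (c) to (a) is a hybrid argument in the style of~\cite{Hirahara18,HN25,KK25}. It needs short fingerprints that can be list-decoded, that is, an extractor code in the sense of~\cite{TZ04}. We assemble one from standard parts.

Given $n$, $\kappa$ and $0<\eta<1$, let $F$ be the smallest field of characteristic $2$ with $|F|\ge64n2^\kappa/\eta^4$. Let $\pi:F\to\{0,1\}^\kappa$ keep the first $\kappa$ coordinates in a fixed basis. To a binary string $W$ of length at most $n$ we associate the polynomial $p_W(z)=z^{|W|}+\sum_iW[i]z^{i-1}$, which determines $W$. For $\omega=(\xi,\zeta)\in F^2$, put $h_\omega(W)=\pi(\zeta\,p_W(\xi))$. All expectations below are over uniform choices.

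\begin{lemma}\label{lem:list}
Given the table of a rational-valued function $f:F^2\times\{0,1\}^\kappa\to[0,1]$, we can compute, in time polynomial in the size of the table, a list containing every $W$ of length at most $n$ with
\[
\E_\omega f(\omega,h_\omega(W))\ge\E_{\omega,y}f(\omega,y)+\eta .
\]
\end{lemma}
\begin{proof}
For each $\xi$, compute the set $B_\xi$ of those $a\in F$ with
$\E_\zeta f(\xi,\zeta,\pi(\zeta a))\ge\E_{\zeta,y}f(\xi,\zeta,y)+\eta/2$.
Suppose that $B_\xi$ is nonempty, and let $\mu_\zeta$ be the distribution of $\pi(\zeta a)$ for uniform $a\in B_\xi$. Two distinct elements collide with probability $2^{-\kappa}$ over $\zeta$, so $\E_\zeta\sum_y(\mu_\zeta(y)-2^{-\kappa})^2\le1/|B_\xi|$. By Cauchy--Schwarz,
\[
\eta/2\le\E_\zeta\sum_y(\mu_\zeta(y)-2^{-\kappa})f(\xi,\zeta,y)\le\sqrt{2^\kappa/|B_\xi|}.
\]
So the number of points $(\xi,a)$ with $a\in B_\xi$ is $M\le4\cdot2^\kappa|F|/\eta^2$, and $\sqrt{nM}\le\eta|F|/4$. If $W$ is as in the statement, then by averaging $p_W(\xi)\in B_\xi$ for at least $\eta|F|/2$ values of $\xi$. Given $M$ points of $F^2$, the algorithm of Guruswami and Sudan~\cite{GS99} lists all polynomials of degree at most $n$ through more than $\sqrt{nM}$ of them, in time polynomial in $n$, $M$ and $|F|$. This list includes $p_W$.
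\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Clearly (a) implies (b).

\emph{(b) implies (c).} Let $A$ be the algorithm for $\C^*$, and let $\delta\le1/24$ be a small constant. On input $(Y,1^t)$ with $|Y|=m\ge1/\delta$, the test first replaces $t$ by $\max(t,m)$. If $\delta m\le\log t$, it runs all programs of length at most $\delta m$ for $t$ steps, and accepts if one of them prints $Y$. This accepts a fraction of at most $2^{\delta m+1-m}\le1/3$ of all strings.

Otherwise, for each $1\le\lambda\le\delta m$, the test runs $A$ with length $n=3m+5+\lambda(m+2)+t$, which lies between $t$ and $t^3$. It allows at most $m/4$ queries and answers them according to $[Y,01]\,0^t$. It accepts if $Y$ occurs in a query or in the output of one of these runs.

Suppose that a program $x$ of length $\lambda\le\delta m$ prints $Y$ within $t$ steps. By~\eqref{eq:size}, the string $S=[Y,01x]\,0^t$ has $|\C^*(S)|\le\lambda+O(\log t)=O(\delta m)$. If $\delta$ is small enough, $A$ reconstructs $S$ within $m/4$ queries with probability at least $2/3$. By Lemma~\ref{lem:hide}, the run in the test agrees with the run on $S$ until $Y$ occurs in a query. A correct output also contains $Y$. So the test accepts with probability at least $2/3$.

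For fixed $\lambda$ and coins there are at most $2^{m/4}$ sequences of answers. For each of them, the queries and the output contain at most $(m/4+1)n\le t^4$ strings of length $m$. As $t<2^{\delta m}$, a uniform $Y$ is accepted with probability at most $m2^{m/4}t^42^{-m}\le m2^{-m/2}\le1/3$.

\emph{(c) implies (a).} Let $T$ be a test with constant $\delta$, and let $\C$ be feasible. Put $L=\lceil\log(n+1)\rceil$ and $\kappa=aL$, for an integer constant $a$ chosen below. The algorithm works in phases $d=a,2a,4a,\dots$, as long as $dL\le n$. Phase $d$ uses $m=d\kappa$ and the fingerprints with $\eta=1/(10d)$.

Let $W_1,\dots,W_d$ be any substrings of $S$. The string $h_\omega(W_1)\cdots h_\omega(W_d)$ is computable in time polynomial in $n$ from $\C(S)$, the parameters, $\omega$, and the positions and lengths of the $W_i$. Hence, for a suitable polynomial $t=t(n)$, its $K^t$ complexity is at most $|\C(S)|+c_0(\kappa+dL)$, where $c_0\ge1$ does not depend on $a$. Choose $a=\lceil3c_0/\delta\rceil$. Then $m\ge1/\delta$, and both $\kappa$ and $dL$ are at most $m/a$. Therefore
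\begin{equation}\label{eq:short}
dL\ge|\C(S)|\quad\Longrightarrow\quad K^t\bigl(h_\omega(W_1)\cdots h_\omega(W_d)\bigr)\le\delta m .
\end{equation}

For $|z|\le m$, let $\varphi(z)$ be the probability that $T(zu,1^t)$ accepts, where $u$ is uniform of length $m-|z|$. A phase has $d$ rounds, and round $i$ finds a substring $W_i$. Write
\[
z^i_\omega=h_\omega(W_1)\cdots h_\omega(W_i),\qquad\Phi_i=\E_\omega\varphi(z^i_\omega).
\]
In round $i$ we compute by sampling, for all $\omega$ and $y$, an estimate $f(\omega,y)\in[0,1]$ of $\varphi(z^{i-1}_\omega y)$. There are polynomially many estimates in the whole algorithm. So polynomially many samples make all of them accurate within $\eta$ with probability at least $2/3$, and we assume that this happens. We compute the list $\Lst$ of Lemma~\ref{lem:list}, and obtain $W_i$ from Lemma~\ref{lem:search} with $W$ empty. This takes $O(L)$ queries. If $|W_i|=n$, we stop. Otherwise $W_i\notin\Lst$, and so
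\[
\Phi_i\le\E_\omega f(\omega,h_\omega(W_i))+\eta<\E_{\omega,y}f(\omega,y)+2\eta\le\Phi_{i-1}+3\eta .
\]
Since $\Phi_0\le1/3$, a phase that does not find $S$ ends with $\Phi_d<1/3+3/10<2/3$. By~\eqref{eq:short}, this is impossible when $dL\ge|\C(S)|$. The phases therefore use $O(|\C(S)|+L)$ queries in total. If they run out before $S$ is found, then $n<\max(aL,2|\C(S)|)$, and we finish letter by letter with $O(n)$ queries, which is within the same bound.

It remains to remove the additive term $L$. Before the phases, for $\tau=1,2,4,\dots$ with $\tau\le L$, we run the decompressor, with a polynomial time limit, on all words of length at most $\tau$. We apply the halving procedure to the outputs of length $n$. This takes polynomial time. If $|\C(S)|\le L/2$, it finds $S$ with $O(|\C(S)|)$ queries. Otherwise it uses $O(L)$ queries, and $L=O(|\C(S)|)$.
\end{proof}

A compressibility test exists if NP has errorless average-case polynomial-time algorithms under the uniform distribution. Indeed, apply such an algorithm, with failure probability $1/12$, to the question whether $K^t(Y)\le|Y|/4$, and accept unless it answers no. Consequently, refuting (a) from the worst-case hardness of NP alone would also derive the average-case hardness of NP from its worst-case hardness.

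\section{Conclusions and future work}

If one-way functions exist, the equivalence between compression and reconstruction does not survive a polynomial time bound. Some strings can be efficiently compressed to $n^\varepsilon$ bits and still force every efficient algorithm to ask $\Omega(\sigma n)$ queries, which matches the letter-by-letter algorithm. Under this assumption, efficient algorithms such as those of~\cite{FPV21} for runs and grammars must rely on more than the feasibility of the compressor.

For binary strings our constant is $1/3$, because every block is written three times, while $n+O(\log n)$ queries always suffice~\cite{SS95}. We do not know whether one-way functions imply a lower bound of $(1-o(1))n$, which Theorem~\ref{thm:box} gives for black-box compressors when $\tau=o(n)$.

The compressor $\C^*$ was designed to be hard, and our bounds say nothing about the compressors used in practice. It would be interesting to find a natural feasible compressor without feasible reconstruction, or a simple property of compressors that guarantees it.

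\begin{thebibliography}{99}

\bibitem{SS95} S.~Skiena, G.~Sundaram, Reconstructing strings from substrings, J. Comput. Biol. 2~(2) (1995) 333--353.

\bibitem{AAGM20} R.~Afshar, A.~Amir, M.~T. Goodrich, P.~Matias, Adaptive exact learning in a mixed-up world: Dealing with periodicity, errors and jumbled-index queries in string reconstruction, in: SPIRE 2020, pp. 155--174.

\bibitem{FPV21} G.~Fici, N.~Prezza, R.~Venturini, Adaptive learning of compressible strings, Theoret. Comput. Sci. 896 (2021) 46--52. arXiv:2011.07143.

\bibitem{Kosoy26} V.~Kosoy, Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences (2026). arXiv:2603.26852.

\bibitem{DGR99} S.~E. Decatur, O.~Goldreich, D.~Ron, Computational sample complexity, SIAM J. Comput. 29~(3) (1999) 854--879.

\bibitem{Servedio00} R.~A. Servedio, Computational sample complexity and attribute-efficient learning, J. Comput. Syst. Sci. 60~(1) (2000) 161--178.

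\bibitem{IL90} R.~Impagliazzo, L.~A. Levin, No better ways to generate hard NP instances than picking uniformly at random, in: FOCS 1990, pp. 812--821.

\bibitem{HN23} S.~Hirahara, M.~Nanashima, Learning in Pessiland via inductive inference, in: FOCS 2023. ECCC TR23-100.

\bibitem{Hirahara18} S.~Hirahara, Non-black-box worst-case to average-case reductions within NP, in: FOCS 2018, pp. 247--258.

\bibitem{HN25} S.~Hirahara, M.~Nanashima, Complexity-theoretic universal inductive inference (2025). ECCC TR25-092.

\bibitem{GNO26} H.~Goldberg, M.~Nanashima, I.~C. Oliveira, Learning, compression, and meta-complexity (2026). arXiv:2610.16535.

\bibitem{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, M.~Luby, A pseudorandom generator from any one-way function, SIAM J. Comput. 28~(4) (1999) 1364--1396.

\bibitem{IL89} R.~Impagliazzo, M.~Luby, One-way functions are essential for complexity based cryptography, in: FOCS 1989, pp. 230--235.

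\bibitem{AEB51} T.~van Aardenne-Ehrenfest, N.~G. de~Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin 28 (1951) 203--217.

\bibitem{KK25} V.~Kabanets, A.~Kolokolova, Chain rules for time-bounded Kolmogorov complexity (2025). ECCC TR25-089.

\bibitem{TZ04} A.~Ta-Shma, D.~Zuckerman, Extractor codes, IEEE Trans. Inf. Theory 50~(12) (2004) 3015--3025.

\bibitem{GS99} V.~Guruswami, M.~Sudan, Improved decoding of Reed--Solomon and algebraic-geometry codes, IEEE Trans. Inf. Theory 45~(6) (1999) 1757--1767.

\end{thebibliography}
\end{document}
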